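\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Quadratic distortion in metric matching via round robin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ agents and $n$ items placed in an unknown metric space. A mechanism sees only how each agent ranks the items by distance, and must choose a perfect matching of small total length. Anari, Charikar, and Ramakrishnan proved that a deterministic mechanism can always come within a factor $O(n^2)$ of the optimum. Their mechanism repeatedly merges clusters of agents, and its analysis tracks invariants through the merges.

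We give a simpler proof of their theorem. Make $2n+1$ copies of each item, and let the agents take turns picking their favorite available copy for $2n-1$ rounds. The picks contain a perfect matching, and all of them together cost less than $4n^2$ times the optimum whenever that optimum is positive. The proof consists of K\H{o}nig's theorem, two triangle inequalities, and a double count.

With fewer copies, the same argument gives, for any $\epsilon\in(0,1)$, a deterministic polynomial-time mechanism that matches at least $(1-\epsilon)n$ agents at cost at most $4/\epsilon^2$ times that of the optimal perfect matching.
\end{abstract}

\section{Introduction}

People can usually rank their options more easily than they can put numbers on them. The \emph{metric distortion} framework measures how much a collective decision suffers when it is based on rankings alone (see the survey \cite{AFSV21}). Costs are taken to be distances in a hidden metric space. The \emph{distortion} of a mechanism is the largest factor by which its cost can exceed that of the best decision.

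In the matching version of the problem, $n$ agents rank $n$ items, and each agent is to receive one item. The obvious mechanism is Serial Dictatorship, in which agents choose one after another. Caragiannis, Filos-Ratsikas, Frederiksen, Hansen, and Tan \cite{CFF+16} showed that its distortion is $2^n-1$, and that this drops to at most $n$ in expectation when the order is random. Anari, Charikar, and Ramakrishnan \cite{ACR23} then showed that polynomial distortion does not require randomness: their deterministic mechanism \textsc{RepMatch} has distortion $O(n^2)$.

\textsc{RepMatch} maintains a partition of the agents into clusters, each with a representative, and merges clusters whose representatives want the same items. Its analysis is an induction over the merges, which bounds the radius of each cluster and depends on promoting the right representative. Hastings and Ramakrishnan \cite{HR25} streamlined both the mechanism and the induction, and theirs is the simplest proof of the theorem that we know of. Asymptotically better bounds have since been found \cite{HO26,CHH+26}, by considerably longer arguments. This leaves a natural question.

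\begin{question}\label{q:main}
Does the deterministic $O(n^2)$ bound follow from a direct analysis of a standard allocation procedure?
\end{question}

\subsection{Our contributions and technical overview}

\paragraph*{A short proof of the quadratic bound.}
In Section~\ref{sec:UB} we answer Question~\ref{q:main} using round robin. We stock $m$ copies of each item and run Serial Dictatorship $k$ times in a row, where $k$ is slightly less than $m$. If $k/m>1-1/n$, then the picks contain a perfect matching. We bound the cost of this matching by the cost of \emph{all} the picks.

An agent's pick costs no more than her distance to the items that stay in stock, so we only need to bound these distances. Every agent is close to her optimal item. If that item has sold out, then it is close to each of its $m$ buyers, and it can reach the remaining stock through any of them. This bounds the agents' distances in terms of themselves. The bound is useful because a sold-out item has $m$ buyers to average over, while an agent buys only $k$ times. After summing over the rounds, each unknown appears $m$ times on the left and $k+1$ times on the right.

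There are no clusters, representatives, invariants, or induction in this proof, and every arbitrary choice in the mechanism is harmless. The only outside fact it uses is K\H{o}nig's theorem on bipartite matchings.

\paragraph*{Constant distortion for near-perfect matchings.}
Suppose that a mechanism may leave a constant fraction $\epsilon$ of the agents unmatched, and is still compared with the optimal perfect matching. For this relaxation, \cite[Section~7]{ACR23} gives a randomized mechanism with constant expected distortion, and a deterministic exponential-time mechanism with distortion $O(\log^2 n)$. The latter relies on Bourgain's embedding, cut counting, and dependent rounding. In Section~\ref{sec:near} we get deterministic distortion $4/\epsilon^2$ in polynomial time, just by changing $m$ and $k$.

\subsection{Related work}

Round robin on many copies is a discrete form of the Probabilistic Serial rule \cite{BM01}, in which agents consume their favorite remaining items continuously. Connections between that rule and serial dictatorships on replicated items are well known \cite{Kes09,CK10}.

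The closest analysis to ours is that of Charikar, Haqi, Hastings, Huang, and Ramakrishnan \cite{CHH+26}. They bound the rate at which Probabilistic Serial incurs cost in terms of the optimum and the cost already incurred. They deduce that its cost up to time $\tau<1$ is at most $\frac{\tau}{1-\tau}$ times the optimum, and that stopping early gives a \emph{randomized} mechanism with distortion $O(n)$. Our inequality~(\ref{eq:key}) is a discrete counterpart of their rate inequality, and we claim neither this type of inequality nor the idea of stopping early as new. Likewise, \cite[Section~6]{ACR23} already looks for a perfect matching in the support of a fractional one. That rounding loses a factor of $n^2$, and gives distortion $O(n^3)$ when applied to Random Serial Dictatorship. What we add is that $O(n)$ indivisible copies of each item suffice. One can then afford to pay for every pick in full, so that no rounding analysis is needed, and the cost is bounded by a finite double count.

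Giving a greedy algorithm extra copies of each item is a form of resource augmentation \cite{KP00,CFF+16}. In particular, \cite{CFF+16} use linear programming duality to show that one pass of Serial Dictatorship with $m\ge3$ copies costs at most $\frac{m}{m-2}$ times the unaugmented optimum. In our setting, this is the case $k=1$ of inequality~(\ref{eq:total}).

The quadratic bound is no longer the best known. Haqi and Oveis Gharan \cite{HO26} used thin matchings to derandomize any mechanism at a polylogarithmic loss. Together with a randomized mechanism from \cite{CHH+26}, this gives deterministic distortion $\widetilde O(n^{\log_4 3})$. In the other direction, \cite{ACR23} also proves a lower bound of $\Omega(\log n)$ for all mechanisms, which we do not revisit. None of the results in this subsection is used in our proofs.

\section{Preliminaries}

\paragraph{Instances and metrics.}
Let $A$ be a set of $n$ agents and $B$ a set of $n$ items. Each agent reports a ranking of $B$, and her \emph{favorite} item in a set is the one she ranks first. A metric $d$ on $A\cup B$ is nonnegative and symmetric, has $d(x,x)=0$, and satisfies the triangle inequality. Distinct points may be at distance zero. The metric is \emph{consistent} with the rankings if $d(a,b)\le d(a,b')$ whenever $a$ ranks $b$ before $b'$.

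\paragraph{Matchings and distortion.}
The cost of a matching $M\subseteq A\times B$ is $\cost(M)=\sum_{(a,b)\in M}d(a,b)$. We write $\OPT$ for the minimum cost of a perfect matching. A deterministic mechanism maps rankings to a matching $M$, which must be perfect unless we say otherwise. It has \emph{distortion at most $D$} if $\cost(M)\le D\cdot\OPT$ for all rankings and all consistent metrics.

We use K\H{o}nig's theorem \cite{Kon31}: in a bipartite graph, the maximum size of a matching equals the minimum size of a set of vertices that meets every edge.

\section{Distortion upper bound}\label{sec:UB}

\begin{theorem}\label{thm:main}
For $n$ agents and $n$ items, there is a deterministic polynomial-time mechanism that outputs a perfect matching and has distortion at most $4n^2-1$.
\end{theorem}

\begin{proof}
The mechanism has integer parameters $k\ge1$ and $m\ge k+2$, which we set at the end.

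\begin{center}
\fbox{\parbox{5.4in}{
\textbf{Algorithm 1.} \textsc{RoundRobinMatch}
\begin{itemize}
\item Stock $m$ copies of every item.
\item In each of $k$ rounds, the agents take turns, and each picks one copy of her favorite item that is still in stock.
\item Output a maximum-size matching $M$ among the pairs $(a,b)$ such that $a$ picked a copy of $b$.
\end{itemize}
}}
\end{center}

There are $kn<mn$ picks, so some item is always in stock. Each agent or item takes part in at most $m$ picks, so it takes at least $kn/m$ agents and items to meet all of them. By K\H{o}nig's theorem,
\begin{equation}\label{eq:size}
|M|\ge kn/m.
\end{equation}

To bound the cost, fix a consistent metric. For $x\in A\cup B$, let $f_t(x)$ be the distance from $x$ to the nearest item still in stock at the end of round $t$, and let $F_t=\sum_{a\in A}f_t(a)$. That nearest item is available throughout round $t$, so the item that $a$ picks in round $t$ is within distance $f_t(a)$ of her. Hence $\cost(M)\le F_1+\dots+F_k$.

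Fix a round $t$. Adding the triangle inequalities $f_t(a)\le d(a,b)+f_t(b)$ over the pairs $(a,b)$ of an optimal perfect matching gives
\[
F_t\le \OPT+\sum_{b\in B}f_t(b).
\]
Next, if $a$ picks $b$ in round $s\le t$, then $f_t(b)\le d(b,a)+f_t(a)\le f_s(a)+f_t(a)$. Add these inequalities over all picks in the first $t$ rounds. An item $b$ either has been picked exactly $m$ times, or is still in stock and has $f_t(b)=0$. So we get
\[
m\sum_{b\in B}f_t(b)\le\sum_{s=1}^t(F_s+F_t).
\]
Together, the last two displays say that
\begin{equation}\label{eq:key}
mF_t\le m\cdot\OPT+\sum_{s=1}^t(F_s+F_t).
\end{equation}

Now sum (\ref{eq:key}) over $t=1,\dots,k$. On the right, each $F_j$ appears $k-j+1$ times as $F_s$ and $j$ times as $F_t$, which is $k+1$ times in all. On the left it appears $m$ times. Therefore
\begin{equation}\label{eq:total}
\cost(M)\le F_1+\dots+F_k\le\frac{km}{m-k-1}\cdot\OPT.
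\end{equation}

Take $m=2n+1$ and $k=2n-1$. Then $kn/m>n-1$, so $M$ is perfect by (\ref{eq:size}), and $\cost(M)\le(4n^2-1)\cdot\OPT$ by (\ref{eq:total}). The mechanism makes $O(n^2)$ picks and computes one maximum matching, so it runs in polynomial time.
\end{proof}

\begin{remark}
The proof in \cite{ACR23} gives the explicit bound $2n^2$, and one more step recovers this constant too. The stock only shrinks, so $f_t(a)\le f_k(a)$ for all $t\le k$. Since $M$ uses at most one pick per agent, $\cost(M)\le F_k$. Applying (\ref{eq:key}) with $t=k$ and then (\ref{eq:total}),
\[
(m-k)F_k\le m\cdot\OPT+\sum_{s=1}^kF_s\le\frac{m(m-1)}{m-k-1}\cdot\OPT.
\]
With $m=3n+1$ and $k=3n-2$ we again have $kn/m>n-1$, and the distortion is at most $n(3n+1)/2\le 2n^2$.
\end{remark}

\section{Near-perfect matchings}\label{sec:near}

The parameters $m$ and $k$ had to grow with $n$ only to make $M$ perfect. If a few agents may go unmatched, then constants suffice. The benchmark $\OPT$ remains the cost of the best \emph{perfect} matching.

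\begin{theorem}\label{thm:near}
For every $\epsilon\in(0,1)$, there is a deterministic polynomial-time mechanism that outputs a matching $M$ of size at least $(1-\epsilon)n$ with $\cost(M)\le\frac{4}{\epsilon^2}\cdot\OPT$ in every consistent metric.
\end{theorem}

\begin{proof}
Run \textsc{RoundRobinMatch} with $m=\min\{\lceil2/\epsilon\rceil,\,2n+1\}\ge3$ and $k=m-2$. If $m=2n+1$, then $M$ is perfect. Otherwise, (\ref{eq:size}) gives $|M|\ge(1-2/m)n\ge(1-\epsilon)n$. In both cases, (\ref{eq:total}) bounds the distortion by $m(m-2)<(m-1)^2<4/\epsilon^2$.
\end{proof}

\section{Discussion}

The bound in Theorem~\ref{thm:main} is a product of two linear factors. By (\ref{eq:total}), an average round costs $O(n)\cdot\OPT$, and we pay for $\Theta(n)$ rounds although each agent keeps only one of her picks. The results of \cite{HO26} show that, up to logarithms, a deterministic mechanism need not lose the second factor.

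\begin{openproblem}
Is there a comparably short proof that some deterministic mechanism has distortion $O(n)$?
\end{openproblem}

The clustering approach retains one advantage. The variant of \textsc{RepMatch} in \cite{HR25} has distortion $O(n^2)$ for every monotone symmetric norm of the agents' costs, whereas our double count addresses only their sum.

\begin{openproblem}
What is the distortion of \textsc{RoundRobinMatch} when the objective is the maximum cost, or a general monotone symmetric norm?
\end{openproblem}

\end{document}
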